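# Confidence Collapse Returns Beyond the Dimension: A Sharp Threshold for Max-Margin Two-Layer Networks on Noisy Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier exhibits *confidence collapse* when all its training samples receive the same absolute score. An attacker who knows one member can then recognize the others. For two-layer ReLU networks, collapse is known for $n$ nearly orthogonal samples in dimension $d>n$, and enlarging the training set has been suggested as a defense. We show that more data can bring collapse back.

Our data are $k\le d^{\varepsilon_0}$ Gaussian clusters with orthogonal means of norm $\sqrt d$ and label noise $p\in(0,1/2]$, where $\varepsilon_0$ is a small constant and $d\log d\lesssim n\lesssim d\sqrt k$. Our network is the global margin maximizer of unrestricted width, with ties broken by a fixed rule. We prove a sharp transition: up to a factor $1\pm o(1)$, collapse occurs exactly when
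$$2\log n\,\Big(\frac dn+\frac n{kd}\Big)<\frac p{1-p}.$$
For random labels and $k\gg\log^2d$, collapse therefore switches **on** at $n=2d\log d$. It can persist up to $n=d^{1+\Omega(1)}$. In the collapsed regime the confidence-based attack is perfect against this network, while its advantage against every one-layer network tends to zero.

## 1 Introduction

A membership inference attack tries to decide whether a given sample was used to train a model (Shokri et al., 2017). The simplest attacks look only at the model's confidence score on that sample (Salem et al., 2019).

The paper *A Separation Law of Membership Privacy between One- and Two-Layer Networks*, cited below as [SL], identifies a situation in which such an attack makes no mistakes. If $n<d$ and the samples are nearly orthogonal, then every KKT point of the max-margin problem for two-layer ReLU networks puts all samples exactly on the margin. [SL] calls this confidence collapse, and gives four points on which a one-layer network does not collapse. For larger datasets, [SL] forces collapse by appending $n$ one-hot coordinates, so that the dimension again exceeds the sample size. Without such padding it expects collapse to disappear, and it proposes additional data as a defense.

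We ask how far these results can be pushed. Is the restriction $n<d$ needed? Does more data always help? How wide can the gap between one and two layers be? We answer these questions for global margin maximizers on a standard Gaussian cluster model with label noise.

### 1.1 Main Research Results

**Threat model.** We use the attacker of [SL]. It sees the score $\Phi(x)$ of the target and the score of one known member. It answers "member" when $a\le|\Phi(x)|\le b$, for thresholds of its choice. Non-members are fresh draws from the data distribution $\mathcal D$.

**Definition 1** (privacy-preservation region, [SL])**.** *For a training set $\mathbf X$, let*
$$R(\mathbf X,\Phi)=\Big\{x:\ \min_{x'\in\mathbf X}|\Phi(x')|\le|\Phi(x)|\le\max_{x'\in\mathbf X}|\Phi(x')|\Big\}.$$

The mass $\Pr_{\mathcal D}(R(\mathbf X,\Phi))$ is the least false-positive rate of an attacker who finds every member.

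**Theorems 1, 2 and 3 (informal).** *Draw $n$ samples from the noisy mixture of Section 3, with $k\le d^{\varepsilon_0}$ and $d\log d\lesssim n\lesssim d\sqrt k$. Put*
$$\Delta=2\log n\,\Big(\frac dn+\frac n{kd}\Big).$$
*With probability tending to one:*

*a) The max-margin two-layer network, with ties broken by a fixed rule, collapses if $\Delta$ stays below $p/(1-p)$. It does not collapse if $\Delta$ stays above this value.*

*b) In the first case, $\Pr_{\mathcal D}(R)=0$.*

*c) Every one-layer network has $\Pr_{\mathcal D}(R)\ge1-O(\sqrt{d/n})$.*

Take $p=1/2$ for illustration. If $k\gg\log^2d$, collapse fails at $n=1.99\,d\log d$ and holds from $n=2.01\,d\log d$ up to $n=d\sqrt k$. If $k\sim18\log^2d$ and $n\sim x\,d\log d$, collapse holds for $3<x<6$ and fails for $0<x<3$ and for $x>6$.

For $n=o(\sqrt k)$, the samples typically lie in distinct clusters and are nearly orthogonal, so [SL] gives collapse. Hence, on one fixed distribution, collapse can switch off, on, and off again as samples are added.

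Parts b) and c) also widen the separation in [SL] as far as it can go. There the two masses are $0$ and positive, on four chosen points. Here they are $0$ and $1-o(1)$, on i.i.d. data.

### 1.2 Analytical Techniques

**Two-layer ReLU networks.** A sample lies strictly above the margin exactly when the network trained without it already places it there. Exact collapse thus requires control of predictions on fresh inputs with failure probability $o(1/n)$. A bound on the test error is not enough.

We obtain this control by solving the margin problem up to a negligible error. Almost all the weight of an optimal network lies on neurons that act linearly on some clusters and vanish on the others. We find the best network of this gated form through a $k\times k$ convex program, and certify that no other neuron can noticeably improve it. The key step is a scalar inequality showing that a neuron loses correlation with the certificate whenever its kink cuts through a cluster.

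The resulting predictor is a sum of a cluster constant, a shared linear fit of variance about $d/n$, and a cluster-specific fit of variance about $n/(kd)$. The last two give the two terms of $\Delta$.

**One-layer networks.** Two-sided threshold tests on affine functions have VC dimension $O(d)$. They cannot distinguish members from non-members once $n\gg d$.

## 2 Related Works

**Membership inference from implicit bias.** Gradient flow on homogeneous networks is biased toward KKT points of margin maximization (Lyu & Li, 2020). Vardi et al. (2022) and [SL] show that nearly orthogonal samples all lie on the margin of such points. Smorodinsky et al. (2024) also bound the scores of non-members. They too need near-orthogonality, for example $n=o(\sqrt d/\log d)$ on the sphere. We know of no earlier proof of exact collapse for a fully trained ReLU network on Gaussian data with $n\gg d$.

**Support vector proliferation.** For linear classifiers, collapse is known under this name (Muthukumar et al., 2021; Hsu et al., 2021). Ardeshir et al. (2021) prove that on isotropic Gaussian data it occurs above the threshold $d=2n\log n$. Our threshold $n=2d\log d$ exchanges the roles of $n$ and $d$. We adapt the leave-one-out criterion of Hsu et al. and the sample splitting of Ardeshir et al. Kaushik et al. (2024) prove proliferation for kernel machines, whose features are fixed in advance.

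**Minimum-norm networks.** Our clusters follow Frei et al. (2023), with label noise added. Kornowski et al. (2023) analyze margin maximizers with noisy labels for $d=1$ and for $d\gtrsim n^2$. Montanari and Zhong (2022) show that lazily trained interpolating networks behave like ridge regression, which resembles the shared term of our predictor. We use the convex view of wide networks (Bach, 2017; Pilanci & Ergen, 2020), and write a gated neuron as a difference of two ReLUs as in Mishkin et al. (2022).

**Gaussian tools.** We use successive Gaussian conditioning (Silverstein, 1985; Bolthausen, 2014) and the comparison inequality of Gordon (1985), in the manner of Thrampoulidis et al. (2014). Montanari and Zhou (2022) apply this inequality to show that every one-dimensional projection of Gaussian data is within about $\sqrt{d/n}$ of a Gaussian in Wasserstein distance. Our Lemma 3 starts from a conditional version of that idea.

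## 3 Preliminaries

**Notations and problem settings.** Let $\mu_1,\dots,\mu_k$ be orthogonal vectors of norm $\sqrt d$. Fix cluster labels $\ell_c\in\{\pm1\}$ and a noise rate $p\in(0,1/2]$. A sample from $\mathcal D$ is
$$x=\mu_c+h,\qquad y=\begin{cases}\ell_c&\text{with probability }1-p,\\-\ell_c&\text{with probability }p,\end{cases}$$
where $c$ is uniform on $[k]$, $h\sim\mathcal N(0,I_d)$, and $c$, $h$ and the flip are independent. We treat two models together.

- In the *mixture model*, the $\mu_c$ lie in $\mathbb R^d$.
- In the *padded model*, they occupy $k$ extra coordinates, so that $x=(h,\sqrt d\,e_c)\in\mathbb R^{d+k}$.

Sample $i$ has cluster $c_i$ and Gaussian part $h_i$. Put
$$m_c=(1-2p)\ell_c,\qquad s=2\sqrt{p(1-p)},\qquad \xi_i=\frac{y_i-m_{c_i}}s,\qquad \xi_*=\sqrt{\frac p{1-p}}.$$
Given $c_i$, the variable $\xi_i$ is bounded, centered and of variance one, and $y_i\xi_i\ge\xi_*$.

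**Assumption 1.** *The numbers $p$ and $K\ge1$ are fixed, $d\to\infty$, and*
$$k\le d^{\varepsilon_0},\qquad K^{-1}d\log d\le n\le Kd\sqrt k,$$
*where $\varepsilon_0=\varepsilon_0(p,K)>0$ is a sufficiently small constant.*

Logarithms are natural, and "w.h.p." means with probability $1-o(1)$.

**Max-margin networks.** As in [SL], networks have the form $\Phi(x)=\sum_jv_j\sigma(w_j^Tx)$ with $\sigma(z)=z_+$. The max-margin problem is
$$\min\ \frac12\sum_j\big(v_j^2+\|w_j\|^2\big)\quad\text{s.t.}\quad y_i\Phi(x_i)\ge1\ \text{ for all }i.\tag{1}$$
We leave the width unrestricted and study global minimizers. They describe regularized logistic regression as the weight decay vanishes (Wei et al., 2019). After rescaling each neuron, the objective equals the *cost* $\sum_j|v_j|\|w_j\|$.

Two neurons with the same output sign and the same sign pattern on the data can be merged. This strictly lowers the cost unless they are parallel. So minimizers exist, their functions have representations of bounded width, and these functions form a compact convex subset of Gaussian $L^2$.

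Fix any reference function in that space, independently of the data. We write $\hat\Phi$ for the optimal function closest to it. The reference plays no role when the optimal function is unique.

**Confidence collapse.** Collapse means that $|\Phi(x_i)|$ does not depend on $i$. Some constraint of (1) is tight at a minimizer, so there collapse means $\Phi(x_i)=y_i$ for all $i$.

## 4 Two-Layer Networks Leak Membership Privacy Beyond the Dimension

### 4.1 The Threshold for Confidence Collapse

**Theorem 1.** *Under Assumption 1, in either model, fix $\varepsilon\in(0,1)$.*

*a) If $\Delta\le(1-\varepsilon)\frac p{1-p}$, then w.h.p. $y_i\hat\Phi(x_i)=1$ for all $i$.*

*b) If $\Delta\ge(1+\varepsilon)\frac p{1-p}$, then w.h.p. $y_i\hat\Phi(x_i)>1$ for some $i$.*

Part a) has a consequence that involves no tie-breaking. The margin problem and the exact interpolation problem have the same value, so every minimum-norm interpolating network is a margin maximizer.

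The theorem rests on an explicit formula for the predictions of every minimizer. Let
$$\hat w_c=\frac1n\sum_{i=1}^n\xi_ih_i+\frac1d\sum_{i:\,c_i=c}\xi_ih_i .$$

**Proposition 1.** *Under Assumption 1, in either model, there is a sequence $\epsilon_d\to0$ such that the following holds with probability $1-\exp(-\Omega(d^{1/4}))$. For every $c$,*
$$\|\hat w_c\|^2=(1+o(1))\Big(\frac dn+\frac n{kd}\Big),$$
*and every global minimizer $\Phi$ of (1) satisfies*
$$\Pr_{h\sim\mathcal N(0,I_d)}\big(|\Phi(\mu_c+h)-m_c-s\,\hat w_c^Th|>\epsilon_d\big)\le n^{-2}.$$

#### 4.1.1 Short random tags can replace identity padding

Proposition 1 of [SL] gives each sample its own coordinate. On Gaussian inputs this adds $n$ dimensions, with pads of norm about $\sqrt{3nd}$. That result covers all data and all KKT points. For Gaussian inputs and the network $\hat\Phi$, much less padding suffices.

**Corollary 1.** *Take standard Gaussian inputs with independent uniform labels. Pad each input with $\sqrt d\,e_c$, for an independent uniform $c\in[k]$.*

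*a) If $3d\log d\le n\le d^{1+\varepsilon_0/3}$ and $k=\lceil3(n/d)^2\rceil$, then $\hat\Phi$ collapses w.h.p.*

*b) Let $n\sim x\,d\log d$ and $k\sim z\log^2d$, with fixed $x>2$ and $z>0$. Then w.h.p. $\hat\Phi$ collapses if $z>2x^2/(x-2)$, and does not if $z<2x^2/(x-2)$.*

*Proof.* Apply Theorem 1 with $p=1/2$. In a), take $K=1$ and note that $\Delta\le8/9+o(1)$. In b), $\Delta\to2/x+2x/z$. □

#### 4.1.2 Proof sketch of Theorem 1 and Proposition 1

**Step 1.** We solve a $k\times k$ convex program describing the best gated network. Its value is $1/\Lambda\approx2\sqrt{n/d}$.

**Step 2.** We reveal about $k\log d$ directions of the data. From them we build a frame $U$ carrying the gated solution, and a dual certificate $\alpha$.

**Step 3.** We show that no unit neuron has correlation with $\alpha$ noticeably above $\Lambda$. Near-equality forces the neuron to be gated on every cluster.

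**Step 4.** We build an interpolating network of matching cost. Every minimizer must then consist almost entirely of gated neurons, which yields Proposition 1.

**Step 5.** The largest leave-one-out margin is $1-2p+s\sqrt\Delta+o(1)$. It crosses $1$ at $\Delta=p/(1-p)$.

Appendices A and B contain the full arguments.

### 4.2 Vulnerability to Membership Inference Attacks

**Theorem 2.** *Under the hypotheses of Theorem 1a), w.h.p. all of $n$ independent non-members have $|\hat\Phi(x)|\le1-p\varepsilon/2$, while every member has $|\hat\Phi(x)|=1$. In the mixture model, w.h.p. $\Pr_{\mathcal D}(R(\mathbf X,\hat\Phi))=0$.*

The attack thus has perfect precision and recall. It does not need the target's label, and it tolerates a small constant error in the scores. The proof is in Appendix C.

## 5 One-Layer Networks Resist the Attack on the Same Data

**Theorem 3.** *In either model, with probability at least $1-e^{-d}$, every affine function $\Phi$ and all thresholds $a\le b$ satisfy*
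$$\Big|\frac1n\#\{i:a\le|\Phi(x_i)|\le b\}-\Pr_{\mathcal D}\big(a\le|\Phi(x)|\le b\big)\Big|\le C\sqrt{d/n},$$
*where $C$ is an absolute constant and $k\le d$. In particular, $\Pr_{\mathcal D}(R(\mathbf X,\Phi))\ge1-C\sqrt{d/n}$.*

This is a standard consequence of VC theory (Appendix D), and it holds however $\Phi$ is trained. The separation does not come from a difference in attainable accuracy. The linear classifier $\sum_c\ell_c\mu_c$ has test error $p+o(1)$, and by Proposition 1 so does $\hat\Phi$.

## 6 Discussions and Conclusion

**Limitation.** We study global minimizers, whereas [SL] covers all KKT points. We do not show that gradient flow reaches them. Theorems 1 and 2 use the tie-breaking rule, although Proposition 1 does not. The results are asymptotic, and we have not optimized $\varepsilon_0$. The proof uses the clusters as gates, so it does not decide whether unpadded isotropic data have the same threshold.

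Confidence collapse does not require more dimensions than samples. On noisy Gaussian clusters it is governed by the variance $d/n+n/(kd)$ of the network's predictions. While the first term dominates, adding data lowers this variance and can produce exact collapse.

## References

[SL] Anonymous. A separation law of membership privacy between one- and two-layer networks. Manuscript under review.

N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. *NeurIPS*, 2023.

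Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

C. Kaushik, A. McRae, M. Davenport, V. Muthukumar. New equivalences between interpolation and SVMs: Kernels and structured features. *SIAM J. Math. Data Sci.*, 2024.

G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. *NeurIPS*, 2023.

K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.

A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. Preprint, 2022.

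V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR*, 2021.

M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

A. Salem et al. ML-Leaks: Model and data independent membership inference attacks and defenses on machine learning models. *NDSS*, 2019.

R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.

G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.

C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. *NeurIPS*, 2022.

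R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## A Proof of Proposition 1

**Conventions.** Constants depend only on $p$ and $K$. Put $\delta=\sqrt{d/n}$ and $\theta=\delta\sqrt k$. Assumption 1 gives
$$\delta^2\le K/\log d,\qquad \theta^{-2}\le K^2\delta^2,\qquad \delta^{-1}+\log n\le k^{O(1)}.$$

A quantity is *negligible* if it is at most $Ck^Cd^{-1/C}$ in absolute value, with $C$ independent of $\varepsilon_0$. The letter $\eta$ denotes such a bound, and may change from line to line. Negligibility survives taking fixed roots and multiplying by $k^{O(1)}$. We choose $\varepsilon_0$ last, so that each of the finitely many such bounds below tends to zero.

On $\mathbb R^n$ we use $\langle a,b\rangle=\frac1n\sum_ia_ib_i$, with norm $\|\cdot\|_n$. Products of vectors are entrywise. We write $a\simeq b$ if $a-b$ is negligible, measured in $\|\cdot\|_n$ for vectors in $\mathbb R^n$ and in the Euclidean norm otherwise. For $t\in\mathbb R^k$, let $t^\uparrow=(t_{c_i})_{i\le n}$. Thus $e_c^\uparrow$ is the indicator of cluster $c$.

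"W.o.p." means with probability $1-\exp(-\Omega(d^{1/4}))$. This survives a union bound over $\exp(k^{O(1)})$ events. By Bernstein's inequality, an average of $n$ independent variables of sub-exponential norm $k^{O(1)}$ is w.o.p. within $\eta$ of its mean. We use this without further comment.

Each cluster w.o.p. contains a fraction $\simeq1/k$ of the samples, and we condition on such an assignment. Let $H$ have rows $h_i^T$. W.o.p. $\|H\|\le2\sqrt n$ and $\max_i\|h_i\|\le2\sqrt d$.

### A.1 The gated problem

**Lemma 1.** *There is a symmetric $k\times k$ matrix $B$, with columns $\beta_c$ of a common norm $\tau$, that has the following properties. Define*
$$\lambda=\sqrt{1+\tau^2},\quad\kappa=\theta\lambda,\quad P=I-\frac B\kappa,\quad S=\frac\kappa kP,\quad\Lambda=\max_{A\subseteq[k]}\|S\mathbf 1_A\|,\quad t_A=\frac{S\mathbf 1_A}\Lambda.$$

*(a) $B_{cc}=\lambda/\theta$. Equivalently, $P_{cc}=1-\theta^{-2}$.*

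*(b) There are $\nu_A\ge0$ with $\sum_A\nu_A=1/\Lambda$ and $\beta_c=\sum_{A\ni c}\nu_At_A$.*

*(c) $P$ acts as a scalar $\pi_1\in(0,4\delta^2]$ on the vector $\mathbf 1$, and as a scalar $\pi_0=1-(1+o(1))\theta^{-2}$ on $\mathbf 1^\perp$.*

*(d) $\tau^2=(1+o(1))(\delta^2+\theta^{-2})\asymp\delta^2$ and $\Lambda^2=\delta^2\lambda^2(\frac14+O(\delta^2))$.*

*Proof.* Consider the norm
$$\|B\|_{\rm g}=\min\Big\{\sum_A\|z_A\|:\ B=\sum_Az_A\mathbf 1_A^T\Big\}.$$
Its dual norm is $S\mapsto\max_A\|S\mathbf 1_A\|$. Minimize $\|B\|_{\rm g}$ subject to $\sqrt{1+\|\beta_c\|^2}\le\theta B_{cc}$ for all $c$.

This convex program is strictly feasible, because $\theta>1$. It is invariant under simultaneous permutations of rows and columns, so we may take the minimizer and the multipliers to be invariant. Then $B$ is symmetric. The constraints are tight, since otherwise $B$ could be scaled down. This gives (a).

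The KKT conditions say that a positive multiple of $\theta I-B/\lambda=\theta P$ is a subgradient of the norm at $B$. That subgradient has dual norm one, so it equals $S/\Lambda$. Since $\operatorname{tr}(SB)=\lambda^2-\tau^2=1$, we get $\|B\|_{\rm g}=1/\Lambda$.

An optimal decomposition therefore has $\sum_Az_A^Tt_A=\sum_A\|z_A\|$. So $z_A=\nu_At_A$, where $\nu_A\ge0$ and $\nu_A>0$ only if $\|t_A\|=1$. This gives (b). We may symmetrize $\nu$.

Let $A$ have law $\Lambda\nu$, and put $x=|A|/k$. Property (b) reads
$$I-P=\gamma P\,\mathbb E[\mathbf 1_A\mathbf 1_A^T],\qquad\gamma=1/(k\Lambda^2).$$
The expectation has eigenvalue $Q_1=k\,\mathbb Ex^2$ on $\mathbf 1$, and eigenvalue $Q_0=\frac k{k-1}\mathbb Ex(1-x)\le\frac12$ on $\mathbf 1^\perp$. Hence $\pi_j=1/(1+\gamma Q_j)\in(0,1]$. By (a),
$$(1-\pi_0)(1-1/k)+(1-\pi_1)/k=\theta^{-2}.$$
Since $1/k=\delta^2\theta^{-2}$, this gives the estimate for $\pi_0$. It also gives $\gamma\ge2(1-\pi_0)\ge\theta^{-2}$.

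For every set $A$,
$$\|S\mathbf 1_A\|^2=\delta^2\lambda^2\big[\pi_0^2x(1-x)+\pi_1^2x^2\big].$$
A maximizing set has $x\ge\frac12$, since otherwise its complement does better. So $Q_1\ge k/4$ and $\pi_1\le4\delta^2$. The last display now gives the estimate for $\Lambda$. Finally,
$$\tau^2=\kappa^2\big[(1-\pi_0)^2(1-1/k)+(1-\pi_1)^2/k\big]=(1+o(1))(1+\tau^2)(\theta^{-2}+\delta^2),$$
which gives the estimate for $\tau$. □

Put $\chi=\delta^2/\Lambda\asymp\delta$. We record that
$$I-P=(1-\pi_0)I+(\pi_0-\pi_1)\frac{\mathbf 1\mathbf 1^T}k.\tag{2}$$
This matrix maps $[0,1]^k$ into itself. Consequently
$$\tfrac\theta\lambda\,t_A=\chi P\mathbf 1_A\in[-\chi,\chi]^k.\tag{3}$$

### A.2 The frame and the certificate

Let $L=\lceil\log d\rceil$ and $N=Lk$. Identify $l\in[N]$ with $(j,c)\in[L]\times[k]$ in lexicographic order. Given vectors $g^l\in\mathbb R^n$, let $G^j$ have columns $g^{j,1},\dots,g^{j,k}$, and define
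$$\zeta^1=\xi,\qquad\zeta_i^{j+1}=(G^j\beta_{c_i})_i/\tau,\qquad a^{j,c}=\sqrt k\,e_c^\uparrow\zeta^j.$$
The vector $a^l$ depends only on $\xi$ and the $g^{l'}$ with $l'<l$. Let $\Pi_l$ project onto the span of $a^1,\dots,a^l$. Let $\hat a^l$ be the corresponding Euclidean Gram–Schmidt vectors.

On an enlarged probability space there is an orthogonal matrix $O$ with
$$HO=\big[\,(r_l\hat a^l+\Pi_l^\perp g^l)_{l\le N},\ \ \Pi_N^\perp W\,\big].\tag{4}$$
Here the $g^l$ and $W\in\mathbb R^{n\times(d-N)}$ are standard Gaussian, independent of each other and of $\xi$. The variable $r_l^2$ is chi-squared with $d-l+1$ degrees of freedom.

To prove (4), suppose that after $l-1$ steps the remaining columns are $\Pi_{l-1}^\perp Y$, where $Y$ is standard Gaussian and independent of the past. Split this matrix as
$$\hat a^l(Y^T\hat a^l)^T+\Pi_l^\perp Y.$$
The two terms are conditionally independent. Rotate the columns so that $Y^T\hat a^l$ becomes $r_le_1$. The second term keeps its conditional law, so it equals $\Pi_l^\perp[g^l,Y']$ for a fresh standard Gaussian matrix $[g^l,Y']$. This completes the step.

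By first multiplying $H$ by an independent Haar matrix, we may also take $O$ to be Haar distributed.

For each $i$, the variables $\zeta_i^1,\zeta_i^2,\dots$ are independent, centered and of variance one. So w.o.p. $\langle a^l,a^{l'}\rangle\simeq\mathbb I(l=l')$, and hence $r_l\hat a^l\simeq\delta a^l$. Also $\Pi_lg^l\simeq0$, because $g^l$ is independent of $\Pi_l$. Therefore, uniformly over unit vectors $u=O(u',u'')$ with $u'\in\mathbb R^N$,
$$Hu\simeq\sum_lu_l'(g^l+\delta a^l)+\Pi_N^\perp Wu''.\tag{5}$$

Let $\varrho\in\mathbb R^L$ be the unit vector with $\varrho_1>0$ and $\varrho_{j+1}=-(\tau/\lambda)\varrho_j$. Then $\lambda\varrho_1\simeq1$ and $\varrho_L\simeq0$. Define
$$Ue_c=\sum_j\varrho_jOe_{j,c},\qquad G=\sum_j\varrho_jG^j,\qquad\alpha_i=\xi_i-(G\beta_{c_i})_i.$$
The matrix $U\in\mathbb R^{d\times k}$ is a uniformly distributed orthonormal frame. The matrix $G$ is standard Gaussian and independent of $\xi$. Since $\tau^2=O(1/\log d)$,
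$$\Pr(|\alpha_i-\xi_i|>\xi_*/2)\le\eta.\tag{6}$$

We have $\alpha=\xi-\tau\sum_j\varrho_j\zeta^{j+1}\simeq\lambda\sum_j\varrho_j\zeta^j$. It follows that, for $\|t\|\le1$,
$$e_c^\uparrow\alpha\simeq\frac\lambda{\sqrt k}\sum_j\varrho_ja^{j,c},\qquad HUt\simeq Gt+\frac\theta\lambda\,t^\uparrow\alpha.\tag{7}$$
By Lemma 1(a), the vector $U\beta_c$ therefore nearly fits the label noise of cluster $c$:
$$e_c^\uparrow\,HU\beta_c\simeq e_c^\uparrow\xi.\tag{8}$$

Finally, $\langle a^{1,c},g^l\rangle\simeq0$ for all $l$. Pairing (5) with $a^{1,c}$ gives $\frac1nH^Ta^{1,c}\simeq\delta Oe_{1,c}$. So, up to a negligible error, $\hat w_c$ has coordinates $\theta^{-1}e_c+\theta\mathbf 1/k$ in the frame $(Oe_{1,c'})_{c'}$. By (2) and Lemma 1(c), these coordinates are within $o(\tau)$ of $\beta_c$. That frame is within $O(\tau)$ of $U$ in operator norm. Hence
$$\|\hat w_c-U\beta_c\|=o(\tau).\tag{9}$$
This proves the norm estimate in Proposition 1.

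### A.3 The best neurons are gated

**Lemma 2.** *Let $W\in\mathbb R^{n\times d_1}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^{d_1}$ be independent and standard Gaussian. For every closed set $\mathcal Z\subseteq\mathbb R^n$,*
$$\Pr(Wu\in\mathcal Z\text{ for some unit }u)\le2\Pr\big(\operatorname{dist}(g,\mathcal Z)\le\|g'\|\big).$$

*Proof.* Gordon's inequality concerns finite centered Gaussian arrays $X_{ab}$ and $Y_{ab}$. Suppose that $\mathbb EX_{ab}X_{a'b'}\ge\mathbb EY_{ab}Y_{a'b'}$, with equality when $a=a'$. Then, for any constants $f_{ab}$, the variable $\min_a\max_b(X_{ab}-f_{ab})$ stochastically dominates $\min_a\max_b(Y_{ab}-f_{ab})$.

Let $a=(u,z)$, with $u$ a unit vector and $z\in\mathcal Z$. Let $b$ be a unit vector in $\mathbb R^n$. With an independent $g_0\sim\mathcal N(0,1)$, take
$$X=b^TWu+g_0,\qquad Y=b^Tg+u^Tg',\qquad f=b^Tz.$$
The covariance difference is $(1-u^Tu')(1-b^Tb')$, so the hypothesis holds. Passing to the limit from finite sets, $\min_u\operatorname{dist}(Wu,\mathcal Z)+g_0$ dominates $\operatorname{dist}(g,\mathcal Z)-\|g'\|$. Since $\Pr(g_0\le0)=\frac12$, the claim follows. □

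A neuron acts on cluster $c$ as $h\mapsto\sigma(b_c+u^Th)$. We allow the offsets $b_c$ to be arbitrary. Let $\varphi$ be the standard normal density.

**Lemma 3.** *W.o.p., the following holds for all $b\in\mathbb R^k$, unit $u\in\mathbb R^d$ and $\varsigma=\pm1$. Put*
$$J=\varsigma\langle\alpha,\sigma(b^\uparrow+Hu)-\sigma(b^\uparrow)\rangle,\qquad A=\{c:b_c>0\},\qquad\varphi_b=\max_c\varphi(b_c).$$
*Then*
$$J\le\Lambda-\frac{\delta^2}{Ck}\varphi_b+\eta,\tag{10}$$
$$J\le\Lambda-\frac\Lambda4\|u-\varsigma Ut_A\|^2+C\varphi_b^{1/8}+\eta.\tag{11}$$

*Proof.* **Step 1: comparison.** Write $u=O(u',r\hat u)$, where $\hat u$ is a unit vector and $r\ge0$. Put $t=U^Tu$, so that $t_c=\sum_j\varrho_ju'_{j,c}$. Then
$$D^2:=\|u-\varsigma Ut_A\|^2=1-2\varsigma t^Tt_A+\|t_A\|^2.$$
So the right sides of (10) and (11) do not depend on $\hat u$.

Clipping each $b_c$ to $[-2\sqrt d,2\sqrt d]$ does not change $J$. We then round $b$, preserving its signs, and round the unit vector $(u',r)$, using $1/d$-nets. These operations change both sides negligibly. The nets have $\exp(k^{O(1)})$ points, so we may fix $b$, $u'$, $r$ and $\varsigma$.

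Replace $Hu$ by the right side of (5). Condition on $\xi$ and the $g^l$, and apply Lemma 2 to the closed set of values of $W\hat u$ for which $J$ reaches or exceeds the claimed bound. It then suffices to prove the bounds w.o.p. with $W\hat u$ replaced by $g+e$, uniformly over $\|e\|_n\le\delta+\eta$.

Since $\Pi_Ng\simeq0$, this replaces $Hu$ by $Z+V$, where
$$Z=\sum_lu_l'g^l+rg,\qquad V=\delta\sum_lu_l'a^l+r\Pi_N^\perp e.$$
By orthogonality and (7),
$$\|V\|_n^2\le\delta^2+\eta,\qquad\langle e_c^\uparrow\alpha,V\rangle\simeq\kappa t_c/k.\tag{12}$$
We use nothing else about $V$.

The pairs $(\alpha_i,Z_i)$ are independent across samples. In cluster $c$,
$$\alpha_i=\xi_i-\omega_cZ_i-Z_i',\qquad\omega_c=\beta_c^Tt\in[-\tau,\tau],$$
where $\xi_i$, $Z_i\sim\mathcal N(0,1)$ and $Z_i'\sim\mathcal N(0,\tau^2-\omega_c^2)$ are independent.

**Step 2: a scalar inequality.** Let $a,z\in\mathbb R$ and $q\in[0,1]$, and put $\bar q=|\mathbb I(z>0)-q|$. For all real $x$,
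$$a\big[\sigma(z+x)-\sigma(z)-qx\big]-\frac{x^2}{2\chi}\le\frac\chi2a^2\bar q^2+\Psi,\tag{13}$$
where
$$\Psi=\begin{cases}a\big(\chi a(\tfrac12-\bar q)-|z|\big)_+,&a\ge0,\\[2pt]-\frac1{2\chi}\big(\chi|a|\bar q-|z|\big)_+^2,&a<0.\end{cases}$$

To see this, replace $x$ by $-x$ if $z>0$. The bracket becomes $(x-|z|)_+-\bar qx$. With $w=x+\chi a\bar q$, the left side of (13) is
$$\frac\chi2a^2\bar q^2-\frac{w^2}{2\chi}+a\big(w-\chi a\bar q-|z|\big)_+.$$
For $a\ge0$, the maximum is at $w=0$ or $w=\chi a$. For $a<0$, the function is concave and its maximum is at $w=-(\chi|a|\bar q-|z|)_+$. This proves (13).

When $q$ is near $\frac12$, a sample near the kink thus gains almost nothing if $a>0$, and loses a definite amount if $a<0$.

**Step 3: proof of (10).** Let $\psi_c=\Pr(b_c+Z_i>0)$, and let $\bar\psi$ be the average of the $\psi_c$. Put $q=(I-P)\psi=B\psi/\kappa$. By (2), $q_c\in[0,1]$ and $q_c=\bar\psi+O(\delta^2)$.

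Apply (13) to each sample $i$ of cluster $c$, with $(a,z,x,q)=(\varsigma\alpha_i,\,b_c+Z_i,\,V_i,\,q_c)$. Gaussian integration by parts and (12) give
$$\langle\alpha,\sigma(b^\uparrow+Z)-\sigma(b^\uparrow)\rangle\simeq-\frac{\psi^TBt}k,\qquad\langle q^\uparrow\alpha,V\rangle\simeq\frac{\psi^TBt}k.$$
These two terms cancel. Also $\|V\|_n^2/(2\chi)\le\Lambda/2+\eta$.

Next, $\bar q^2=q_c^2+(1-2q_c)\mathbb I(z>0)$, and
$$\mathbb E\alpha_i^2=\lambda^2,\qquad\mathbb E\,\alpha_i^2\mathbb I(z>0)=\lambda^2\psi_c-\omega_c^2b_c\varphi(b_c).$$
Put $M_*=\max_A\|P\mathbf 1_A\|^2/k=\frac14+O(\delta^2)$, so that $\chi\lambda^2M_*=\Lambda$. Averaging (13) over the samples gives
$$J\le\Lambda+\frac{\chi\lambda^2}2(M-M_*)+\frac1k\sum_cY_c+\eta,\tag{14}$$
where
$$M=\frac1k\sum_c\big[(\psi_c-q_c)^2+\psi_c(1-\psi_c)\big],\qquad Y_c=\mathbb E_c\Psi-\frac\chi2(1-2q_c)\omega_c^2b_c\varphi(b_c).$$
Here $\mathbb E_c$ is the expectation for a sample of cluster $c$. By (6) and $|\Psi|\le\chi a^2$, we may assume $|a|\le C$ when bounding $\mathbb E_c\Psi_+$, at a negligible cost.

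*Case 1: $|\bar\psi-\frac12|\ge\delta^{1/4}$.* Here
$$M=\bar\psi(1-\bar\psi)+O(\delta^2)\le M_*-\delta^{1/2}+O(\delta^2).$$
Also $\Psi_+\le C\chi\,\mathbb I(|z|\le C\chi)$, so $Y_c\le O(\delta^2)+\eta$. Hence $J\le\Lambda-\delta^{3/2}/C+\eta$, which implies (10).

*Case 2: $|\bar\psi-\frac12|<\delta^{1/4}$.* Let the random set $A'$ contain each $c$ independently with probability $\psi_c$. Then
$$kM_*\ge\mathbb E\|P\mathbf 1_{A'}\|^2=\|\psi-q\|^2+\sum_c\psi_c(1-\psi_c)\|Pe_c\|^2.$$
We have $\|Pe_c\|^2\ge P_{cc}^2\ge1-O(\delta^2)$ and $\psi_c(1-\psi_c)\le2\varphi(b_c)$. So the second term of (14) is at most $O(\delta^3)\frac1k\sum_c\varphi(b_c)$. It remains to show that
$$Y_c\le-\delta^2\varphi(b_c)/C+\eta.\tag{15}$$

Since $|q_c-\frac12|\le2\delta^{1/4}$, we have $\Psi_+\le C\delta^{5/4}\,\mathbb I(|z|\le C\delta^{5/4})$. Let $T=\xi_*/(4\tau)$. Then $T^2\ge(\log d)/C$ and $\chi T=O(1)$.

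If $|b_c|>T$, then $\mathbb E_c\Psi_+$ and $(1+|b_c|)\varphi(b_c)$ are negligible, and (15) follows.

If $|b_c|\le T$, the density of $z$ on $[-\chi,\chi]$ is within constant factors of $\varphi(b_c)$. Thus $\mathbb E_c\Psi_+\le C\delta^{5/2}\varphi(b_c)+\eta$. The last term of $Y_c$ is $O(\delta^{9/4})\varphi(b_c)$.

For the negative part, condition on a value of $z$ with $|z|\le\chi\xi_*/12$. Then $|\omega_cZ_i|\le\xi_*/3$. With conditional probability at least $p/2$, both $\varsigma\xi_i\le-\xi_*$ and $|Z_i'|\le\xi_*/6$, and so $a\le-\xi_*/2$. Since $\bar q\ge\frac13$, this gives $\Psi\le-\chi\xi_*^2/288$.

The negative part of $\Psi$ therefore has expectation at least $\delta^2\varphi(b_c)/C$. This dominates the other two terms, which proves (15) and hence (10).

**Step 4: proof of (11).** We use
$$|\sigma(b_c+x)-\sigma(b_c)-\mathbb I(c\in A)x|\le(|x|-|b_c|)_+.\tag{16}$$
By (12), the linear term contributes to $J$, up to a negligible error,
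$$\frac\varsigma k\sum_{c\in A}(\kappa t_c-\omega_c)=\varsigma\Lambda t^Tt_A\le\Lambda(1-D^2/2).$$

Put $V^*=\varsigma\frac\theta\lambda t_A^\uparrow\alpha$. Then $\langle V,V^*\rangle\simeq\varsigma\delta^2t^Tt_A$ and $\|V^*\|_n^2\simeq\delta^2\|t_A\|^2$. Hence $\|V-V^*\|_n^2\le\delta^2D^2+\eta$.

By (3), $|V_i^*|\le\chi|\alpha_i|$, and so $|\alpha_iV_i|\le(V_i-V_i^*)^2/(4\chi)+2\chi\alpha_i^2$. Therefore
$$|\alpha_i|(|Z_i+V_i|-|b_c|)_+\le\frac{(V_i-V_i^*)^2}{4\chi}+|\alpha_i|\big(|Z_i|+2\chi|\alpha_i|-|b_c|\big)_+.$$
The first term averages to at most $\Lambda D^2/4+\eta$. The second is nonzero with probability at most $Ce^{-b_c^2/8}$. By Cauchy–Schwarz, its expectation is at most $C\varphi_b^{1/8}$. Adding the three contributions proves (11). □

### A.4 A matching network

**Lemma 4.** *W.o.p., some network of cost at most $s/\Lambda+\eta$ satisfies $\Phi(x_i)=y_i$ for all $i$.*

*Proof.* W.o.p. $|\mu_c^Th_i|\le d^{5/8}$ for all $c$ and $i$. Given a vector $w$ and a set $A$, put
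$$T_w=\max_i|w^Tx_i|,\qquad z=\frac{2T_w}d\Big(\sum_{c\in A}\mu_c-\sum_{c\notin A}\mu_c\Big).$$
Then $z^Tx_i\ge T_w$ if $c_i\in A$, and $z^Tx_i\le-T_w$ otherwise. So the network $\sigma((w+z)^Tx)-\sigma(z^Tx)$ outputs $\mathbb I(c_i\in A)\,w^Tx_i$ on the training set. Call it the *gate* $(w,A)$. Its cost is at most $\|w\|+4T_w\sqrt{k/d}$. We add three families of gates.

First, take the gates $(s\nu_AUt_A,A)$ from Lemma 1(b). Since $U$ is uniform, w.o.p. $\|U^T\mu_c\|\le\sqrt k\,d^{1/8}$. By (7), $\|U^Th_i\|\le k^{O(1)}d^{1/8}+\eta\sqrt n$. So $\max_i\|U^Tx_i\|/\sqrt d$ is negligible, and the total cost is at most $s/\Lambda+\eta$. By (8), the output vector is $\simeq s\xi+o^\uparrow$, where $o_c=s\beta_c^TU^T\mu_c$.

Second, take the gates $((m_c-o_c)\mu_c/d,\{c\})$. Their cost is negligible. On cluster $c$ they output $(m_c-o_c)(1+O(d^{-3/8}))\simeq m_c-o_c$. The residual vector $e$ between $y$ and the total output now has $\|e\|_n\le\eta$.

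Third, each cluster has $o(d)$ samples. Projecting its inputs onto $\mathbb R^d\cap\mu_c^\perp$ gives a standard Gaussian matrix. So w.o.p. its input matrix has least singular value at least $\sqrt d/2$. Hence some $w$ with $\|w\|\le2\|e\|_n/\delta$ fits $e$ exactly on that cluster. Since $T_w\le3\sqrt d\,\|w\|$, the gate $(w,\{c\})$ has negligible cost. □

### A.5 The structure of every minimizer

Let $\Phi$ minimize (1). Normalize each neuron by its component in $\mathbb R^d$, and write
$$F_c(h):=\frac{\Phi(\mu_c+h)-m_c}s=\gamma_c+\sum_j\nu_j\varsigma_j\big[\sigma(b_{jc}+u_j^Th)-\sigma(b_{jc})\big].$$
Here $\gamma_c=F_c(0)$, $\|u_j\|=1$, $\varsigma_j=\pm1$ and $\nu_j>0$. By Lemma 4, $\sum_j\nu_j\le1/\Lambda+\eta$. Let $J_j$ and $A_j$ be as in Lemma 3, and put $t_j=t_{A_j}$.

**Step 1: almost all the weight is gated.** Let $f_i=F_{c_i}(h_i)$. Feasibility says that $y_i(f_i-\xi_i)\ge0$, so $f_i$ has sign $y_i$. W.o.p. each cluster has at least $pn/(2k)$ samples of each sign. Since $\|f-\gamma^\uparrow\|_n\le2\sum_j\nu_j$, it follows that $|\gamma_c|$ and $\|f\|_n$ are at most $k^{O(1)}$.

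Using $\langle\alpha,e_c^\uparrow\rangle\simeq0$ and $\langle\alpha,\xi\rangle\simeq1$, we obtain
$$\langle\alpha,f-\xi\rangle+\sum_j\nu_j(\Lambda-J_j)\le\eta.$$
By (6), $y_i\alpha_i\ge\xi_*/2$ outside a fixed set of indices on which $\frac1n\sum(1+\alpha_i^2)$ is negligible. Applying Cauchy–Schwarz on that set gives
$$\langle\alpha,f-\xi\rangle\ge\frac{\xi_*}{2n}\sum_i|f_i-\xi_i|-\eta.$$
Now apply (10), and then (11) with Hölder's inequality. This yields
$$\frac1n\sum_i|f_i-\xi_i|\le\eta,\qquad\sum_j\nu_j\varphi_{b_j}\le\eta,\qquad\sum_j\nu_j\|u_j-\varsigma_jUt_j\|\le\eta.\tag{17}$$

Let $T_1=\sqrt{(\log d)/C_1}$, with $C_1$ a sufficiently large constant. By (17), the neurons with $\min_c|b_{jc}|<T_1$ have negligible total weight. Drop them, and replace $u_j$ by $\varsigma_jUt_j$ in the others. This changes $F_c(h)$ by at most a function $E(h)=\sum_j|z_j^Th|$, where $\sum_j\|z_j\|\le\eta$.

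From now on, sums over $j$ run over the retained neurons. By (16),
$$|F_c(h)-\gamma_c-\tilde\beta_c^TU^Th|\le E(h)+\Gamma_{T_1}(U^Th),\tag{18}$$
where
$$\tilde\beta_c=\sum_{j:\,c\in A_j}\nu_jt_j,\qquad\Gamma_T(g)=\sum_j\nu_j(|t_j^Tg|-T)_+.$$

**Step 2: the coefficients.** By (3) and (7), the entries of $HUt_A$ are bounded by $|(Gt_A)_i|+\chi|\alpha_i|$, up to an error negligible in $\|\cdot\|_n$. A union bound over the $2^k$ sets $A$ shows that $\frac1n\sum_i(|(HUt_A)_i|-T_1)_+\le\eta$ for all of them. So the right side of (18) has negligible average over the training set.

Fix $c$. Put $\beta'=\tilde\beta_c-\beta_c$ and $z=e_c^\uparrow(\gamma_c\mathbf 1+HU\beta')$. By (8), (17) and (18), $\frac1n\sum_i|z_i|\le\eta$. Also $\|z\|_n\le k^{O(1)}$. Let $\iota$ be $\theta/\lambda$ times the $c$-th entry of $\beta'$. By (7),
$$z\simeq e_c^\uparrow\big(\gamma_c\mathbf 1+\iota\,\xi+G(\beta'-\iota\beta_c)\big).$$

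Let $\phi$ be $\mathbf 1$, $\xi$, or a column of $G$. Then
$$|\langle z,\phi\rangle|\le\frac{\log d}n\sum_i|z_i|+\|z\|_n\,\big\|\phi\,\mathbb I(|\phi|>\log d)\big\|_n\le\eta.$$
The $k+2$ vectors $\sqrt k\,e_c^\uparrow\phi$ are orthonormal up to negligible errors. So $\gamma_c$, $\iota$ and $\beta'-\iota\beta_c$ are all negligible. Thus
$$\gamma_c\simeq0,\qquad\tilde\beta_c\simeq\beta_c.\tag{19}$$

**Step 3: fresh inputs.** Let $\tilde B$ have columns $\tilde\beta_c$. Since $t_j=S\mathbf 1_{A_j}/\Lambda$,
$$\Sigma:=\sum_j\nu_jt_jt_j^T=\frac{\tilde BS}\Lambda\simeq\frac{\kappa^2}{k\Lambda}(I-P)P.$$
By Lemma 1(c), $\|\Sigma\|=O(\delta^3)$.

For a fresh $h$, the vector $g=U^Th$ is standard Gaussian in $\mathbb R^k$. As $\|t_j\|\le1$, we have $\mathbb E\,\Gamma_{T_1/2}(g)\le\eta$. So the set $\{\Gamma_{T_1/2}\le2\eta\}$ has measure at least $\frac12$.

By Gaussian isoperimetry, with probability at least $1-n^{-3}$ we can write $g=g_0+e$, with $g_0$ in that set and $\|e\|^2\le6\log n$. Using $(|x|-T/2)_+\le x^2/(2T)$, we get
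$$\Gamma_{T_1}(g)\le\Gamma_{T_1/2}(g_0)+\Gamma_{T_1/2}(e)\le2\eta+\frac{e^T\Sigma e}{2T_1}=o(1),$$
because $\delta^3\log n\to0$.

The function $E$ has negligible mean and Lipschitz constant, so $E(h)=o(1)$ with probability at least $1-n^{-3}$. By (9),
$$|(U\beta_c-\hat w_c)^Th|\le o(\tau)\sqrt{6\log n}=o(1)$$
with probability at least $1-2n^{-3}$. Combining these bounds with (18) and (19) proves Proposition 1. □

## B Proof of Theorem 1

Let $\hat\Phi_{-i}$ be the selected network for the dataset without sample $i$. We claim that
$$y_i\hat\Phi(x_i)>1\iff y_i\hat\Phi_{-i}(x_i)>1.\tag{20}$$
If the right side holds, then $\hat\Phi_{-i}$ is feasible for the full problem, and so it equals $\hat\Phi$.

Conversely, suppose that the left side holds and $\hat\Phi_{-i}\ne\hat\Phi$. A small step from $\hat\Phi$ toward $\hat\Phi_{-i}$ stays feasible for the full problem. If the optimal costs of the two problems differ, the step lowers the cost. If they agree, the step stays optimal and strictly lowers the distance to the reference function. Both conclusions are impossible, which proves (20).

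Let $\hat w_c^{(-i)}$ be the vector $\hat w_c$ of the reduced dataset, and put $Q_i=y_ih_i^T\hat w_{c_i}^{(-i)}$. Each reduced dataset satisfies Assumption 1 with $2K$ in place of $K$, and we choose $\varepsilon_0$ for that constant. Sample $i$ is independent of its reduced dataset. So Proposition 1 and a union bound give, w.h.p. and uniformly in $i$,
$$y_i\hat\Phi_{-i}(x_i)=y_im_{c_i}+sQ_i+o(1).\tag{21}$$
Put $\bar\tau^2=d/n+n/(kd)$, so that $\bar\tau\sqrt{2\log n}=\sqrt\Delta=O(1)$.

**Part a).** Given the other samples and $(c_i,y_i)$, the variable $Q_i$ is centered Gaussian. Its standard deviation is w.o.p. $(1+o(1))\bar\tau$. A union bound gives $\max_iQ_i\le\sqrt\Delta+o(1)$ w.h.p. Since $y_im_{c_i}\le1-2p$ and $s\xi_*=2p$,
$$\max_iy_i\hat\Phi_{-i}(x_i)\le1-2p+2p\sqrt{1-\varepsilon}+o(1)<1.$$
By (20), every sample lies on the margin.

**Part b).** Let $I$ consist of the first $\lfloor n/\log^2n\rfloor$ indices. W.h.p. at least a third of them have unflipped labels, and each cluster contains at most $2|I|/k$ of them.

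For $i\in I$, write $\hat w_{c_i}^{(-i)}=w'_{c_i}+w''_i$, where $w'_{c_i}$ collects the terms indexed outside $I$. Given all clusters and labels, $w''_i$ is an isotropic Gaussian vector independent of $h_i$. W.o.p.
$$\|w_i''\|^2\le C\Big(\frac{d|I|}{n^2}+\frac{|I|}{kd}\Big)\le\frac{C\bar\tau^2}{\log^2n}.$$
Hence w.h.p. $\max_{i\in I}|h_i^Tw_i''|=o(1)$ and $\|w'_{c_i}\|=(1+o(1))\bar\tau$ for all $i\in I$.

Now condition on everything except $(h_i)_{i\in I}$. The variables $y_ih_i^Tw'_{c_i}$ are then independent centered Gaussians. Their maximum over the $n^{1-o(1)}$ unflipped indices of $I$ is w.h.p. at least $\sqrt\Delta-o(1)$. For a maximizing index, (21) gives
$$y_i\hat\Phi_{-i}(x_i)\ge1-2p+2p\sqrt{1+\varepsilon}-o(1)>1.$$
By (20), this sample lies strictly above the margin. □

## C Proof of Theorem 2

Members have absolute score $1$ by Theorem 1a). For $n$ fresh inputs, Proposition 1 and a Gaussian union bound show that w.h.p. all their absolute scores are at most
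$$1-2p+s\sqrt\Delta+o(1)\le1-2p+2p\sqrt{1-\varepsilon}+o(1)\le1-p\varepsilon/2.$$

Under collapse, $R(\mathbf X,\hat\Phi)=\{x:|\hat\Phi(x)|=1\}$. As observed in Theorem 2 of [SL], this set lies in finitely many affine hyperplanes, because $\hat\Phi$ is linear on each of finitely many cones. In the mixture model $\mathcal D$ has a density, so the set has mass zero. □

## D Proof of Theorem 3

For affine $\Phi$, the set $\{x:a\le|\Phi(x)|\le b\}$ is a union of two intersections of two halfspaces. The ambient dimension is at most $2d$, so these sets form a class of VC dimension $O(d)$.

For a class of VC dimension $v$, the expected supremum of the difference between empirical and true probabilities is $O(\sqrt{v/n})$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{d/n}$ with probability at most $e^{-2d}$. This proves the first claim.

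The region $R(\mathbf X,\Phi)$ belongs to the class and contains every training input, which gives the second claim. □
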